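# The controllable time of the Korteweg–de Vries equation with unrestricted right Neumann controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Korteweg–de Vries equation on $(0,L)$ with homogeneous Dirichlet conditions and one Neumann control at the right end. At a critical length $L\notin2\pi\mathbb N_*$, small controls are known to need a positive time to bring a neighbourhood of zero to rest. We show that this waiting time disappears when no bound is imposed on the control: the system is locally exactly controllable in every time $T>0$, with states and controls in $L^2$. Together with theorems of Rosier and of Zhuo and Liu, this determines the controllable time with unrestricted controls for every length. In the proof, a rapidly oscillating control makes the interval behave as if its walls were moving, and thin solitons move these walls a fixed distance in a very short time.

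## 1. Introduction

We study the time needed to control the Korteweg–de Vries (KdV) system

$$
\begin{cases}
y_t+y_x+y_{xxx}+yy_x=0&\text{in }(0,T)\times(0,L),\\
y(\cdot,0)=y(\cdot,L)=0,\quad y_x(\cdot,L)=u&\text{in }(0,T),\\
y(0,\cdot)=y_0&\text{in }(0,L).
\end{cases}\tag{1.1}
$$

States and controls are real. The system is *locally exactly controllable in time $T$* if any two sufficiently small states of $L^2(0,L)$ can be joined by some control $u\in L^2(0,T)$. The *controllable time* $T_*(L)$ is the infimum of these $T$.

Rosier [Ro] proved that $T_*(L)=0$ unless $L$ belongs to the critical set

$$
\mathcal N=\Big\{2\pi\sqrt{(k^2+kl+l^2)/3}\ ;\ k,l\in\mathbb N_*\Big\}.
$$

For $L\in\mathcal N$, the linearized system misses a finite-dimensional space $\mathcal M$. Cerpa [Ce] and Cerpa and Crépeau [CeCr] entered $\mathcal M$ at second order, by the power series method of Coron and Crépeau [CoCr], and then waited for the free flow to rotate $\mathcal M$. For $L\in\mathcal N\setminus2\pi\mathbb N_*$, this gives controllability after an explicit time $T^>>0$. Nguyen [Ng, Theorem 1.3] states that $T^>$ can be replaced by a smaller time, except possibly for $L=2\pi\sqrt{7/3}$ and $L=2\pi\sqrt{13/3}$.

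In the other direction, Coron, Koenig and Nguyen [CKN] found a small-time obstruction for controls small in $H^1$ when $3\nmid 2k+l$. Niu and Xiang [NX] treated the remaining pairs $k\ne l$ with controls small in $H^{4/3}$. Nguyen [Ng] lowered these exponents to $1/2$ and $7/6$, and Zhuo and Liu [ZL] reached controls small in $L^2$.

Zhuo and Liu also proved that, for $L\in2\pi\mathbb N_*$, local controllability fails in every time and for controls of any size. This conflicts with the cubic step of [CoCr, CeCr], which is not used here.

### 1.1. Statement of the main results and ideas of the proof

The negative theorems of [Ng] assume that the control is small, whereas its theorem on the controllable time places no restriction on the control. In fact, none of the results above bounds $T_*(L)$ from below when $L\notin2\pi\mathbb N_*$. We ask whether $T_*(L)$ is positive at all, and show that it is not.

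**Theorem 1.1.** *Let $L\in\mathcal N\setminus2\pi\mathbb N_*$ and $T>0$. There is $\delta>0$ such that, for all $y_0,y_T\in L^2(0,L)$ of norm less than $\delta$, some control $u\in L^2(0,T)$ steers (1.1) from $y_0$ to $y_T$ in time $T$.*

This includes the two lengths excluded in [Ng]. With [Ro] and [ZL, Theorem 1.1], it gives a complete answer.

**Corollary 1.1.** *We have $T_*(L)=0$ if $L\notin2\pi\mathbb N_*$, and $T_*(L)=+\infty$ if $L\in2\pi\mathbb N_*$.*

The radius $\delta$ depends on $T$, and our controls do not tend to zero with the data. By [ZL], they cannot do so when $T$ is small. We do not estimate their size.

Theorem 1.1 follows from a result on states that need not be small. For $z\in L^2(0,L)$, let $\psi_z$ solve

$$
\psi''+(1/4+z/6)\psi=0,\qquad \psi(L)=0,\quad\psi'(L)=1 .
$$

For $n\ge1$, let $\mathcal O_n$ be the set of $z$ such that $\psi_z$ has exactly $n$ zeros in $[0,L)$, the smallest of which lies in $(0,L/2)$. This set is open in $L^2(0,L)$. It contains $0$ when $2\pi n<L<2\pi(n+1)$.

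**Theorem 1.2.** *Let $L,T>0$ and $n\ge1$, and let $\mathcal U_0,\mathcal U_1$ be nonempty open subsets of $\mathcal O_n$. There are $T'\in(0,T)$ and a solution of (1.1) on $[0,T']$, with control in $L^2$, such that $y(0,L-\cdot)\in\mathcal U_0$ and $y(T',\cdot)\in\mathcal U_1$.*

The proof has three ingredients.

1. *Oscillating controls move the walls.* In the high-frequency limit, (1.1) imitates the KdV equation on an interval $(X(t),X(t)+L)$ whose two ends move to the right at one third of the local value of the solution.
2. *Solitons move the walls quickly.* We start from a state made of a deep negative plateau and $n$ thin solitons. The solitons push the right wall, which uncovers the desired target. The same state serves in both directions of time, so the two halves of the trajectory match exactly.
3. *The left wall does no harm.* It creates a large boundary layer, which we never compute. A conserved Sturm phase prevents this layer from emitting solitons. A defocusing estimate then confines it, and it is eventually dissipated.

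### 1.2. Related results

Passing through a nontrivial trajectory from $0$ to $0$ is Coron's return method [Co]. Creating new controls by fast oscillations is classical, see for instance [AS]. The drift produced by oscillations in the KdV equation is the mechanism of Molinet's ill-posedness theorem on the torus [Mo]. A fast transport stage followed by the dissipation of a boundary layer appears in Marbach's work on the Burgers equation [Ma].

The role of the spectral value $1/4$ in (1.1) is shown in [ZL], where it yields an obstruction. Particle paths attached to KdV solutions are studied in [OK]. We also use the transformations of Miura [Mi] and Crum [Cr], and Kato's weighted estimates [Ka].

### 1.3. Organization of the paper

Section 2 collects the tools. Section 3 derives the system with moving walls, and Section 4 treats the boundary layer. Theorems 1.2 and 1.1 are proved in Sections 5 and 6. The appendix contains a well-posedness lemma.

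## 2. Properties of the KdV system and of its Lax pair

Set $\mathcal E_T=C([0,T];L^2(0,L))\cap L^2(0,T;H^1(0,L))$. The following facts are standard [Ro, BSZ, Fa].

- For all $y_0\in L^2$ and $u\in L^2$, (1.1) has a unique solution in $\mathcal E_T$, and $y_x(\cdot,0)\in L^2(0,T)$.
- The solution map is continuous, bounded on bounded sets, and smooth near $0$. Data in $C_c^\infty$ give smooth solutions.
- The *reversed* function $y(T-t,L-x)$ is a solution, with control $-y_x(T-t,0)$.

Given an open set $\mathcal U\subset L^2(0,L)$, let $\mathcal Z(T)$ be the set of states that can be steered into $\mathcal U$ at some time in $(0,T)$. It contains $\mathcal U$.

**Lemma 2.1.** *If $y_0\in\mathcal Z(T)$ and $y_0^k\rightharpoonup y_0$ weakly in $L^2$, then $y_0^k\in\mathcal Z(T)$ for large $k$.*

*Proof.* Apply the control of $y_0$ to $y_0^k$. The solutions are bounded in the energy space, hence relatively compact in $L^2_{t,x}$ by the Aubin–Lions lemma. Every limit is the solution starting from $y_0$. Along subsequences, they therefore converge in $L^2(0,L)$ at almost every time, and then at the final time by continuous dependence. ∎

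The equation

$$
v_t+v_x+v_{xxx}+vv_x=0\tag{2.1}
$$

is the compatibility condition of the Lax pair

$$
\phi_{xx}=(\lambda-v/6)\phi,\qquad \phi_t=\tfrac16v_x\phi-(1+4\lambda+v/3)\phi_x.\tag{2.2}
$$

A smooth function $v$ on a region $\{x\ge Y(t)\}$ is said to *decay* if $e^x\partial_x^jv\in L^\infty_tL^2_x$ for all $j$. For a decaying solution of (2.1), and for $\mu>0$ or $\mu=-i/2$, the Jost solution $f_\mu[v]$ is the solution of (2.2) with $\lambda=\mu^2$ and

$$
f_\mu[v]\sim e^{-\mu(x-(1+4\mu^2)t)}\quad\text{as }x\to+\infty .
$$

**The Miura variable.** Let $\phi$ be a real nonvanishing solution of (2.2) with $\lambda=K^2$. Set $r=\phi_x/\phi$ and $Q(r)=(1+6K^2)r-2r^3$. Then

$$
v=6(K^2-r_x-r^2),\qquad \phi_t/\phi=-r_{xx}-Q(r),\qquad r_t+(r_{xx}+Q(r))_x=0.\tag{2.3}
$$

**The phase.** Let $\Psi$ be a complex solution of (2.2) with $\lambda=-1/4$, for which the constant $\Im(\bar\Psi\Psi_x)$ is positive. Set $N=|\Psi|^2$, $P=|\Psi_x|^2$ and $\theta=\arg\Psi$. Direct computation gives

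$$
N\theta_x=\Im(\bar\Psi\Psi_x),\qquad \theta_t+\tfrac v3\theta_x=0,\tag{2.4}
$$

$$
N_t=J_x,\qquad J=4P+(1+v/3)N=6P+N/2-N_{xx}.\tag{2.5}
$$

Thus the level curves of $\theta$ are the solutions of $\dot x=v/3$, which we call *particle paths*. We write $\Psi[v]=f_{-i/2}[v]$ and denote its phase by $\theta[v]$, normalized by $\theta[v]-x/2\to0$ at $+\infty$. For this solution, $N\theta_x=1/2$.

**The Crum transformation** [Cr, MS]. Let $\phi_1,\dots,\phi_n$ be real solutions of (2.2) with distinct parameters $\lambda_j$ and nonvanishing Wronskian $W$. Then:

- $\tilde v=v+12\partial_x^2\log|W|$ solves (2.1);
- if $\phi$ solves (2.2) for $(v,\lambda)$, then $W(\phi_1,\dots,\phi_n,\phi)/W$ solves it for $(\tilde v,\lambda)$;
- the *dual* functions $W(\phi_i;\,i\ne j)/W$ solve (2.2) for $(\tilde v,\lambda_j)$. Their Wronskian is $\pm1/W$ and their duals are $\pm\phi_j$, so they transform $\tilde v$ back into $v$.

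**The half-line problem.** A *wall* is a function $X\in C^\infty[0,\tau]$ with $X(0)=0$ and $\dot X\ge0$. Given a smooth decaying $v_0$ on $[0,\infty)$, consider

$$
v\text{ solves (2.1) in }\{x>X(t)\},\qquad v(t,X(t))=3\dot X(t),\qquad v(0,\cdot)=v_0.\tag{2.6}
$$

By Lemma A.1, this problem has a unique solution, which is smooth and decays away from the corner $(0,0)$. Its Jost solutions and their first $x$-derivatives are continuous up to the corner. The wall is a particle path, so

$$
\theta[v](t,X(t))=\theta[v](0,0).\tag{2.7}
$$

**Lemma 2.2.** *Let $v$ solve (2.6), and set $\psi=|\Psi[v]|\sin\big(\theta[v]-\theta[v](0,0)\big)$ and $f=f_K[v]$. Suppose that, at a point $(t,x_1)$ with $x_1>X(t)$,*

$$
\theta[v]-\theta[v](0,0)<\pi,\qquad f\ne0,\qquad f_x/f<\psi_x/\psi .
$$

*Then $f(t,\cdot)$ has no zero in $[X(t),x_1]$.*

*Proof.* By (2.7), $\psi>0$ on $(X(t),x_1]$. Suppose that $x_0$ is the last zero of $f$ in $[X(t),x_1]$, and change the sign of $f$ so that $f>0$ on $(x_0,x_1]$. The function $f_x\psi-f\psi_x$ is nonnegative at $x_0$ and has derivative $(K^2+1/4)f\psi>0$. It is therefore positive at $x_1$, a contradiction. ∎

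## 3. Moving walls generated by oscillating controls

**Definition 3.1.** A *relaxed solution* on $[0,\tau]$ is a solution of (2.6) such that $\dot X>0$ and $v(t,X(t)+L)=3\dot X(t)$. Its *state* $V(t)$ is the restriction of $v(t,X(t)+\cdot)$ to $(0,L)$.

Relaxed solutions will be constructed as follows. For fixed $v_0$ and a wall $X$, write the particle path starting from $L$ as $L+\mathcal T(X)$.

**Lemma 3.1.** *Let $\mathcal K$ be a nonempty closed convex set of walls. Suppose that, for all $X\in\mathcal K$, the function $\mathcal T(X)$ belongs to $\mathcal K$ and has positive derivative. Suppose also that each $x$-derivative of $v$ along the path is bounded independently of $X$. Then there is a relaxed solution with wall in $\mathcal K$.*

*Proof.* By (2.1) and the equation of the path, $\mathcal T(\mathcal K)$ is bounded in $C^\infty[0,\tau]$, hence relatively compact. The path is a level curve of $\theta[v]$. By Lemma A.1, $\mathcal T$ is therefore continuous with values in $C^0$, and so in $C^\infty$. The Schauder–Tychonoff theorem gives a fixed point. ∎

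The main result of this section is that (1.1) can follow any relaxed solution.

**Proposition 3.1.** *Consider a relaxed solution on $[0,\tau]$ with $V(\tau)\in\mathcal Z(T)$. Every $y_0\in L^2(0,L)$ that is close enough to $V(0)$ in $H^{-1}(0,L)$ belongs to $\mathcal Z(T+\tau)$.*

We need a stability estimate that involves no derivative of the reference Miura variable.

**Lemma 3.2.** *Let $R\in C([0,\tau];H^1(0,L))$ be smooth for $t>0$, with $|R|\le B$ and*

$$
R_t+(R_{xx}+Q(R))_x=F_x,
$$

*where $F$ is continuous. Set $y_R=6(K^2-R_x-R^2)$, define $u$ by*

$$
u/6=\big((1+4K^2)R-R_{xx}-Q(R)+F\big)(\cdot,L),
$$

*and assume that $u\in L^2(0,\tau)$. Let $y$ solve (1.1) with data $(y_0,u)$, and set*

$$
\delta=\|y_0-y_R(0)\|_{H^{-1}}+\|F\|_{L^2_{t,x}}+\|y_R(\cdot,0)\|_{L^2}+\|y_R(\cdot,L)\|_{L^2}.
$$

*There are $\delta_0,C>0$, depending only on $B,K,L,\tau$, such that $\delta<\delta_0$ implies*

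$$
\|y-y_R\|_{L^2_{t,x}}\le C\delta,\qquad \sup_t\Big|\int_0^L(y-y_R)\zeta\,dx\Big|\le CC_\zeta\,\delta\quad\text{for }\zeta\in C_c^\infty(0,L).
$$

*Proof.* By continuous dependence, we may take $y_0\in C_c^\infty$ and replace the control by $\tilde u\in C_c^\infty$, adding $\|\tilde u-u\|_{L^2}$ to $\delta$. Then $y$ is smooth.

Write $y_0-y_R(0)=-6w'$ with $\|w\|_{L^2}\le C\delta$. For small $\delta$, the problem

$$
e'=-2R(0)(w+e)-(w+e)^2,\qquad e(0)=0,
$$

has a solution on $[0,L]$ with $|e|\le C\delta$. The function $r_0=R(0)+w+e$ satisfies $y_0=6(K^2-r_0'-r_0^2)$.

Let $\phi$ solve (2.2) for $(y,K^2)$ with $\phi(0,x)=\exp\int_0^xr_0$. As long as $\phi>0$ on $[0,L]$, set $r=\phi_x/\phi$ and $d=r-R$. By (2.2) and (2.3),

$$
d_t+H_x=0,\qquad H=d_{xx}+Q(r)-Q(R)+F,
$$

with $H=(1+4K^2)d+(u-\tilde u)/6$ at $x=L$, and $d_x=-2Rd-d^2+y_R/6$ at both ends.

Set $E_0=\int xd^2$ and $E_1=E_0+\int d_x^2$. Multiplying by $xd$ gives

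$$
\tfrac12\dot E_0+\tfrac32\int d_x^2=[dd_x]_0^L+\tfrac L2d_x(L)^2-L\,d(L)H(L)+\int(xd)_x\big(Q(r)-Q(R)+F\big).
$$

We have $Q(r)-Q(R)=-2d^3+O(|d|+d^2)$, and the term $-2\int(xd)_xd^3$ is nonpositive. Hence

$$
\dot E_0+2\int d_x^2\le C\big(\|d\|_\infty^2+\|d\|_\infty^3+\|d\|_4^4+d(L)^4\big)+g(t),\qquad\int_0^\tau g\le C\delta^2 .
$$

For $0<h\le L/4$, every point is within distance $2h$ of a point where $d^2\le E_0/h^2$. Thus $\|d\|_\infty^2\le C(E_0/h^2+hE_1)$. Also, $\|d\|_2^2\le h\|d\|_\infty^2+E_0/h$ for all $h>0$. Optimizing in $h$, and using the trace inequality on $(L/2,L)$, we get

$$
\|d\|_\infty^3\le CE_0^{1/2}E_1,\qquad \|d\|_4^4+d(L)^4\le CE_0E_1 .
$$

While $E_0$ is small, it follows that $\dot E_0+\int d_x^2\le CE_0+g$. Gronwall's lemma and continuity give

$$
\sup_tE_0+\iint d_x^2\le C\delta^2 .\tag{3.1}
$$

Zeros of $\phi(t,\cdot)$ are simple, so a first zero, at a time $t_*$, would appear at an endpoint. There we would have $|r|\ge c/(t_*-t)$, contradicting the bound in $L^2_tL^\infty_x$ given by (3.1). So (3.1) holds on $[0,\tau]$. Since $y-y_R=-6(d_x+2Rd+d^2)$, both conclusions follow. ∎

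*Proof of Proposition 3.1.* Take $K$ so large that $f_K[v]>0$ everywhere, and set $\bar r(t,x)=\partial_x\log f_K[v](t,X(t)+x)$. Then

$$
\bar r_t+\big(\bar r_{xx}+Q(\bar r)-\dot X\bar r\big)_x=0,\qquad y_{\bar r}=V,\qquad V=3\dot X\text{ at }x=0,L .
$$

Let $\varepsilon>0$ be small and $\|y_0-V(0)\|_{H^{-1}}^2\le\varepsilon$. Choose $A\in C_c^\infty(0,\tau-\varepsilon)$ with $3A^2\le\dot X$, and with equality on $[\varepsilon,\tau-2\varepsilon]$. We construct $R=\bar r+\rho_0+\rho_1+\rho_2$, depending on a frequency $\xi\to\infty$. The $O$-terms below may depend on $\varepsilon$.

Set $\vartheta=\xi x+\xi^3t$, $\omega=e^{2\pi i/3}$, and

$$
e_m^0=\exp\big(im\xi^3t+im^{1/3}\omega\xi x\big),\qquad e_m^L=\exp\big(im\xi^3t+im^{1/3}\bar\omega\xi(x-L)\big).
$$

These functions are annihilated by $\partial_t+\partial_x^3$. They decay away from $0$ and $L$, respectively, on the scale $1/\xi$. Define

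$$
\rho_0=A\,\Re\big(e^{i\vartheta}-\bar\omega e_1^0-\omega e^{i\xi L}e_1^L\big).
$$

Since $|1-\omega|=\sqrt3$, at both ends and up to exponentially small terms,

$$
\partial_x\rho_0=0,\qquad\rho_0=\sqrt3A\cos(\xi^3t+\mathrm{const}).\tag{3.2}
$$

In the interior we use the expansion

$$
Q(\bar r+A\cos\vartheta)=Q(\bar r)-3A^2\bar r+\sum_{m=1}^3\alpha_m\cos m\vartheta .
$$

The $\alpha_m$ are smooth, independent of $\xi$, and vanish where $A$ does. Set

$$
\rho_1=-\frac{\sin\vartheta}{3\xi}\int_0^x\alpha_1+\sum_{m=2}^3\frac{\alpha_m\cos m\vartheta}{(m^2-1)\xi^2}.
$$

By (3.2), at each end,

$$
y_{\bar r+\rho_0+\rho_1}=3(\dot X-3A^2)+\Re\sum_{m=1}^2c_m(t)e^{im\xi^3t}+O(1/\xi),
$$

where the $c_m$ are supported in $\operatorname{supp}A$ and bounded in $C^1$ uniformly in $\xi$. Let $\rho_2$ be the real combination of $e_m^0,e_m^L$, $m=1,2$, with time-dependent coefficients of size $O(1/\xi)$, for which $6\partial_x\rho_2$ cancels these oscillating sums. Then $y_R=3(\dot X-3A^2)+O(1/\xi)$ at both ends.

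The equation of Lemma 3.2 holds with

$$
F=(\dot X-3A^2)\bar r+Q(R)-Q(\bar r+A\cos\vartheta)+\int_0^x\Big[(\partial_t+\partial_x^3)(R-\bar r)+\partial_x\sum_m\alpha_m\cos m\vartheta\Big].
$$

By the choice of $\rho_1$, the terms of size $\xi$ in the bracket cancel. What remains consists of fixed smooth multiples of $e^{\pm im\vartheta}$ with $m\ge1$, bounded boundary layers, and terms $O(1/\xi)$. So the integral is $O(1/\xi)$. The difference of the two values of $Q$ is $O(\xi^{-1/2})$ in $L^2$.

For $\xi$ large depending on $\varepsilon$, Lemma 3.2 thus applies with $\delta^2\le C\varepsilon$, where $B$ and $C$ are independent of $\varepsilon$. On $(\tau-\varepsilon,\tau)$ we have $y_R=V$. Hence there is $t_\varepsilon$ in this interval with $\|y(t_\varepsilon)\|_{L^2}\le C$. By the second estimate of the lemma, $y(t_\varepsilon)\rightharpoonup V(\tau)$ as $\varepsilon\to0$, whatever the choice of $y_0$. Lemma 2.1 concludes the proof. ∎

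## 4. Dissipation of the layer at the left wall

From now on, $\tau$ is a small parameter, and $O(\tau^\infty)$ means $O(\tau^m)$ for every $m$. A family of functions $w$ is *negligible* on a region if, on that region,

$$
|\partial_x^jw|\le C_{j,m}\,\tau^me^{-x}\quad\text{for all }j,m .
$$

The next lemma assumes no boundary condition and no uniform bound on the solution. Its proof combines Kato's multiplier with an absorption argument of Keller–Osserman type.

**Lemma 4.1.** *Let $\tau'\le\tau\le1$, and let $Y:[0,\tau']\to[0,3L]$ be smooth and nondecreasing. Let $d$ be a real, smooth, decaying solution of*

$$
d_t+d_{xxx}+\big(Q(a+d)-Q(a)\big)_x=F\quad\text{in }\{x\ge Y(t)\},\qquad d(0,\cdot)=0 .
$$

*Assume that $a$ and all its $x$-derivatives are uniformly bounded, and that $F$ is negligible and supported in $\{x\le3L\}$. Then, for every $\delta>0$, $d$ is negligible on $\{x\ge Y+\delta\}$, with constants independent of $Y$ and $\tau'$.*

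*Proof.* Set $s=x-Y(t)$ and $\chi=e^{2s-1/s}$. Then $\chi'\ge2\chi$ and $|\chi'''|\le C(1+s^{-4})\chi'$. Multiply the equation by $2\chi d$. The motion of $Y$ has a favourable sign, and the cubic term contributes $3\int\chi'd^4$ to the left side. Young's inequality gives

$$
\frac d{dt}\int\chi d^2+3\int\chi'd_x^2+2\int\chi'd^4\le C\int\chi d^2+C\int_{s<1}s^{-4}\chi'd^2+\int\chi F^2 .
$$

The middle term on the right is at most $\int\chi'd^4+C$. Therefore $\int\chi d^2\le C\tau$.

Now shift $Y$ by a small positive constant. The middle term is then $O(\tau)$ by the previous bound, so the new estimate is $O(\tau^2)$. Iterating, we find that $e^xd=O(\tau^\infty)$ in $L^\infty_tL^2_x\cap L^2_tH^1_x$ on every $\{x\ge Y+\delta\}$.

Assume the same statement in $L^\infty_tH^{j-1}_x\cap L^2_tH^j_x$, with $j\ge1$, and shift $Y$ again. For $w=\partial_x^jd$ and $G=Q(a+d)-Q(a)$, the multiplier $2\chi w$ gives

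$$
\frac d{dt}\int\chi w^2+\int\chi'w_x^2\le C\|e^xw\|_2^2+C\int\chi|\partial_x^jG|^2+\int\chi|\partial_x^jF|^2 .
$$

If $j\ge2$, then $d$ is bounded, and the term in $G$ is at most $C\|e^xd\|_{H^j}^2$. If $j=1$, this term is at most

$$
C(1+\|d\|_\infty^4)\Big(\int\chi w^2+\|e^xd\|_2^2\Big),
$$

and $\|d\|_\infty^4\le C\|d\|_2^2\|d\|_{H^1}^2$ is bounded in $L^1_t$. In both cases Gronwall's lemma gives the next step of the induction. Sobolev's inequality finishes the proof. ∎

**Definition 4.1.** Let $z\in C_c^\infty(\mathbb R)$. Functions $w^k\in C^\infty[0,5L/4]$ *converge to $z$ up to a layer* if:

- $w^k\to z$ in $C^\infty_{\rm loc}((0,5L/4])$;
- there are complex solutions $\Phi^k$ of $\Phi''+(1/4+w^k/6)\Phi=0$ such that $\Phi^k\to\Phi$ and $1/\Phi^k\to1/\Phi$ in $L^2(0,L)$, where $\Im(\bar\Phi\Phi')\ne0$.

If $\alpha_k\to\alpha$, $\beta_k\to\beta$ and $|\alpha|\ne|\beta|$, then $\alpha_k\Phi^k+\beta_k\bar\Phi^k$ has modulus comparable to $|\Phi^k|$. So the second property passes to every sequence of solutions whose Cauchy data at a point of $(0,L]$ converge to a limit with $\Im(\bar\Phi\Phi')\neq0$.

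**Proposition 4.1.** *Let $z\in C_c^\infty(\mathbb R)$ be equal to $1$ near $0$ and near $L$, with $z|_{(0,L)}\in\mathcal U$. If $w^k$ converges to $z$ up to a layer, then, for every $T>0$, we have $w^k|_{(0,L)}\in\mathcal Z(T)$ for large $k$.*

*Proof.* Set $\nu=\sqrt{5/12}$, so that $\nu^2=1/4+1/6$. Fix $\eta<\min(L,1)/50$ such that $z=1$ within distance $5\eta$ of $0$ and of $L$.

Using a fixed cutoff in $(9L/8,5L/4)$, glue $w^k$ to $z$ to obtain $v_0^k$ on $[0,\infty)$. Let $q^k$ solve (2.1) on the line, with initial data that equal $v_0^k$ on $[\eta,\infty)$ and converge to $z$ in $C_c^\infty(\mathbb R)$. These solutions decay uniformly and converge to the solution starting from $z$ [Ka]. Fix $K$ so large that $f_K[q^k]>0$ and $\partial_x\log f_K[q^k]\le-1$ for $t\le1$.

*Step 1: relaxed solutions exist for small $\tau$ and $k\ge k(\tau)$.* Let $X$ be a wall with $\dot X\le1$, and let $v$ solve (2.6) with datum $v_0^k$. As long as $f_K[v]>0$ on $\{x\ge\eta\}$, apply Lemma 4.1 with $Y=\eta$ to

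$$
d=\partial_x\log f_K[v]-\partial_x\log f_K[q^k].
$$

It shows that $v-q^k$ is negligible on $\{x\ge2\eta\}$. By Definition 4.1 and (2.4), $\theta[v](0,0)\to\theta[z](0)$.

Hence, as $\tau\to0$ and $k\to\infty$, the phase and the Cauchy data at $x_1=2\eta$ of the function $\psi$ of Lemma 2.2 approach those of a positive multiple of $\sin\nu x$. That lemma shows that $f_K[v]$ cannot acquire a zero in $[X,2\eta]$. On $\{x\ge2\eta\}$, the ratio $f_K[v]/f_K[q^k]$ stays close to $1$. So the estimate holds on all of $[0,\tau]$.

Set $\varepsilon=\tau^4$. The solution starting from $z$ equals $1$ to infinite order at $t=0$ near $0$ and $L$. For $k\ge k(\tau)$, it follows that

$$
v=1+O(\varepsilon)\quad\text{in }C^2\text{ on }[2\eta,4\eta]\cup[L-\eta,L+\eta].
$$

Lemma 3.1 gives a relaxed solution with $\dot X=1/3+O(\varepsilon)$.

*Step 2: there is $t_k\in(0,\tau)$ with $\|V(t_k)-z\|_{H^{-1}}\le C\sqrt\tau$.* Let $X_1$ be the particle path starting from $3\eta$, and set $I(t)=(X(t),X_1(t))$. Then $\frac d{dt}|I|=O(\varepsilon)$.

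Let $\Psi$ solve (2.2) with $\lambda=-1/4$ and $(\Psi,\Psi_x)=(1,i\nu)$ at $(0,3\eta)$. Along $X_1$, the derivative of $(\Psi,\Psi_x)$ is $\frac16(v_x\Psi,\,v_{xx}\Psi-v_x\Psi_x)$. So $(\Psi,\Psi_x)=(1,i\nu)+O(\varepsilon)$ on this path. Set

$$
S=|\Psi|,\qquad e=(S-1/S)^2=N+1/N-2 .
$$

Then $P=S_x^2+\nu^2/N$. By Definition 4.1, $\int_Ie\le\varepsilon$ at $t=0$ for large $k$.

By (2.4), $\int_I1/N$ is constant in time. By (2.5),

$$
\frac d{dt}\int_IN=\Big[4S_x^2+4\nu^2(e+2)+\tfrac23(v-1)N\Big]_X^{X_1}.
$$

Since $v=1+O(\varepsilon)$ at both ends of $I$, we obtain

$$
\sup_t\int_Ie+\int_0^\tau(S_x^2+e)(t,X(t))\,dt\le C\varepsilon .
$$

In particular, $N-1$ and $1/N-1$ are $O(\sqrt\varepsilon)$ in $L^1(I)$, and $N_x(t,X(t))$ is $O(\sqrt\varepsilon)$ in $L^1(0,\tau)$.

The second expression for $J$ gives

$$
\frac d{dt}\int_I(x-X)N=|I|\big(8\nu^2+O(\varepsilon)\big)-\int_I\Big(\dot XN+6S_x^2+\frac{6\nu^2}N+\frac N2\Big)+[N_x]_X^{X_1}.
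$$

The terms of order one cancel, because $8\nu^2=1/3+6\nu^2+1/2$. Integrating in time, we find $\int_0^\tau\!\int_IS_x^2\le C\sqrt\varepsilon=C\tau^2$.

So, at some time $t_k$, we have $\int_IS_x^2\le C\tau$, and hence $S=1+O(\sqrt\tau)$ on $I$. The first equation of (2.2) gives

$$
(1-v)/6=(S_x/S)_x+(S_x/S)^2+\nu^2(1-S^{-4}).
$$

The primitive of $v-1$ vanishing at $X_1$ is therefore $O(\sqrt\tau)$ in $L^2(I)$. On $(|I|,L)$, we have $V(t_k)-z=O(\tau)$. This proves the claim.

*Step 3: conclusion.* Step 1, applied to the constant sequence, gives a relaxed solution starting from $z$. Its state stays in $\mathcal U$ for a short time. By Proposition 3.1, $\mathcal Z(T/2)$ contains all $L^2$ states in some $H^{-1}$-neighbourhood of $z$. Choose $\tau<T/2$ so small that the states $V(t_k)$ of Step 2 lie in this neighbourhood, and apply Proposition 3.1 again. ∎

## 5. Attainable states in small time – Proof of Theorem 1.2

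### 5.1. Preliminaries

For $i=0,1$, choose a smooth $z_i\in\mathcal U_i$ that equals $1$ near $0$ and $L$ and is positive at the zeros of $\psi_{z_i}$. To obtain it, take any smooth element of $\mathcal U_i$ and change it, by a bounded amount, to $1$ on $\varepsilon$-neighbourhoods of the endpoints and of these zeros. The zeros move only by $O(\varepsilon^2)$. Extend $z_i$ to an element of $C_c^\infty(\mathbb R)$ equal to $1$ near $0$ and $L$.

Let $a_i\in(0,L/2)$ be the smallest zero of $\psi_{z_i}$, and set $D=L-a_1$. For large $b$, choose a smooth $q_0$ on $[0,L]$ such that

$$
q_0(x)=\begin{cases}z_0(a_0-x)&\text{on }[0,a_0-b^{-2}],\\-b&\text{on }[a_0,D],\\z_1(x-D)&\text{on }[D+b^{-2},L],\end{cases}
$$

and $|q_0|\le b$ on the two remaining intervals.

For large $\kappa$, set $\kappa_j=\kappa\big(1+j/(100n^2)\big)$ for $1\le j\le n$. Let $\phi_j$ solve $\phi''=(\kappa_j^2-q_0/6)\phi$, with Cauchy data at $L/2$ equal to $(1,0)$ for odd $j$ and to $(0,\kappa_j)$ for even $j$. The middle state of our trajectory is

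$$
y^{b,\kappa}=q_0+12\,\partial_x^2\log W(\phi_1,\dots,\phi_n)\quad\text{on }[0,L].\tag{5.1}
$$

We show below that the Wronskian is positive. The reflection $x\mapsto L-x$ turns (5.1) into a state of the same form, with $z_0$ and $z_1$ exchanged.

Extend $q_0$ to an element of $C_c^\infty(\mathbb R)$ equal to $z_1(x-D)$ for $x\ge L$. Set $\Psi_0=\Psi[q_0]$ and $\theta_0=\theta[q_0]$. Counting the zeros of $\psi_{z_1}$ gives

$$
\theta_0(L+D)=\theta_0(L)+n\pi .\tag{5.2}
$$

Let $\psi_0=|\Psi_0|\sin(\theta_0-\theta_0(0))$. To the left of $a_0-b^{-2}$, it is a multiple of $\psi_{z_0}(a_0-x)$, which does not vanish on $(0,a_0]$. So $\psi_0'/\psi_0$ is bounded at $a_0$, uniformly in $b$. Solving explicitly on $[a_0,D]$, we see that $\psi_0$ stays positive and that $\psi_0'(D)/\psi_0(D)\to+\infty$ as $b\to\infty$. The Cauchy data of $\Psi_0$ at $D$ converge, and therefore

$$
\gamma_b:=\theta_0(D)-\theta_0(0)\to0\quad\text{as }b\to\infty .\tag{5.3}
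$$

Until the last step of the proof, $b$ is fixed and $\kappa\to\infty$. Let $q$ solve (2.1) on the line with datum $q_0$. It is a Schwartz function of $x$ and decays in our sense [Ka]. Fix $\eta<L/50$ such that $\psi_0>0$ on $(0,D+4\eta]$. Then fix $K$ so large that, for $t\le1$,

$$
f_K[q]>0,\qquad \partial_x\log f_K[q]\le\psi_0'/\psi_0-1\quad\text{on }[\eta,D+3\eta].\tag{5.4}
$$

Extend $\phi_j$ as a solution of (2.2) for $q$, and set

$$
W=W(\phi_1,\dots,\phi_n),\qquad v^*=q+12\partial_x^2\log W,\qquad\Psi^*=\Psi[v^*],\qquad\theta^*=\theta[v^*].
$$

We work on $[0,\tau]\times[0,\infty)$, with

$$
\tau=\frac L{2\kappa^2},\qquad \ell(t)=\frac L4+4.2\,\kappa^2t,\qquad x_j(t)=\frac L2+4\kappa_j^2t .
$$

The soliton positions $x_j$ lie in $[\ell+0.15L,\ \ell+L/4]$. We say that a point is *behind* if $x\le\ell+L/10$, and *ahead* if $x\ge\ell+L/2$.

Write $\phi_j=g_j^++(-1)^{j-1}g_j^-$, where $g_j^\pm$ solves (2.2) and tends to $0$ at $\mp\infty$. The Riccati equation gives $\partial_x\log g_j^\pm=\pm\kappa_j+O(1/\kappa)$. Here and below, $O(1/\kappa)$ also bounds all $x$-derivatives of the remainder. The Cauchy data show that $g_j^\pm>0$ and $g_j^\pm(0,L/2)\to1/2$. By (2.2),

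$$
\big|\log(g_j^+/g_j^-)-2\kappa_j(x-x_j(t))\big|\le C(1+x)/\kappa .
$$

Expand $W$ over $\sigma\in\{\pm1\}^n$. The Vandermonde determinant of the numbers $\sigma_j\kappa_j$ has sign $\prod_j\sigma_j^{j-1}$, so all terms are positive:

$$
W=\sum_\sigma W_\sigma,\qquad W_\sigma=\prod_jg_j^{\sigma_j}\prod_{i<j}|\sigma_j\kappa_j-\sigma_i\kappa_i|\,\big(1+O(1/\kappa)\big).\tag{5.5}
$$

Set $p_\sigma=W_\sigma/W$ and $\beta=\sum_\sigma p_\sigma\sigma_1\cdots\sigma_n$. For $\mu\in\{K,-i/2\}$, the same expansion gives

$$
f_\mu[v^*]=\frac{W(\phi_1,\dots,\phi_n,f_\mu[q])}{W\prod_j(-\mu-\kappa_j)}=f_\mu[q]\sum_\sigma p_\sigma\big(\sigma_1\cdots\sigma_n+O(1/\kappa)\big).\tag{5.6}
$$

For $k\ge1$, we have $|\partial_x^kp_\sigma|\le C_k\kappa^k\min(p_\sigma,e^{-x})$. Hence $|\Psi^*|\le C$ and $|\Psi^*_x|\le C\kappa$, and then $|\Psi^*|\ge1/(C\kappa)$ by (2.4).

At distance at least $\kappa^{-1/2}$ from all the $x_j(t)$, all the $p_\sigma$ but one are $O(e^{-\sqrt\kappa})$. At such points,

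$$
v^*=q+O(1/\kappa),\qquad f_\mu[v^*]=\pm f_\mu[q]\big(1+O(1/\kappa)\big).\tag{5.7}
$$

The sign is $(-1)^n$ behind and $+$ ahead.

**Lemma 5.1.** *We have $\theta_0-n\pi-o(1)\le\theta^*\le\theta_0+o(1)$. Moreover, $\theta^*=\theta_0-n\pi+o(1)$ behind and $\theta^*=\theta_0+o(1)$ ahead. The particle path $L+X^*$ of $v^*$ starting from $L$ satisfies*

$$
\dot X^*\ge c>0,\qquad X^*\le\min(D,\ \ell-L/4)+o(1),\qquad X^*(\tau)\to D,
$$

*with $c$ independent of $\kappa$.*

*Proof.* By the argument for (5.5), all the Wronskians $W_m=W(\phi_1,\dots,\phi_m)$ are positive. The functions $\Psi^{(m)}=W(\phi_1,\dots,\phi_m,\Psi[q])/W_m$ satisfy

$$
\Psi^{(m)}/\Psi^{(m-1)}=\partial_x\log\Psi^{(m-1)}-\partial_x\log(W_m/W_{m-1}).
$$

This ratio has positive imaginary part, since $\Psi^{(m-1)}$ is a multiple of a Jost solution. It equals $\kappa_m+O(1)$ behind and $-\kappa_m+O(1)$ ahead. Adding the arguments proves the assertions on $\theta^*$.

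On the path, $\theta^*=\theta^*(0,L)=\theta_0(L)+o(1)$. By (5.2), $-o(1)\le X^*\le D+o(1)$. If the path is ahead, then $X^*=o(1)$. Otherwise $X^*\le\ell-L/2$. At time $\tau$ the path is behind, because $\ell(\tau)=2.35L$. So $X^*(\tau)\to D$.

For the speed, we use the identity

$$
\partial_x^2\log W=\sum_\sigma p_\sigma\partial_x^2\log W_\sigma+\frac12\sum_{\sigma,\sigma'}p_\sigma p_{\sigma'}\big(\partial_x\log W_\sigma-\partial_x\log W_{\sigma'}\big)^2 .
$$

If $\prod\sigma_j\ne\prod\sigma_j'$, the last difference has modulus at least $\kappa$. Therefore

$$
v^*\ge q_0+3\kappa^2(1-\beta^2)-o(1).
$$

Where $\beta^2\le1/2$, this is large. Where $\beta^2>1/2$, (5.6) gives $\theta^*=\theta_0+o(1)$ modulo $\pi$. A point of the path is then within $o(1)$ of a zero of $\psi_{z_1}(\cdot-D)$ in $[L,L+D]$, and $q_0$ is positive at these zeros. ∎

### 5.2. The key ingredient

Let $\mathcal K$ be the set of walls with $X\le X^*+\eta$. For large $\kappa$, these walls satisfy $X+\eta\le\min(\ell,D+3\eta)$.

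**Proposition 5.1.** *Let $X\in\mathcal K$, and let $v$ solve (2.6) with $v_0=v^*(0,\cdot)$. For every $\delta>0$, the differences $v-v^*$, $\Psi[v]-\Psi^*$ and $\theta[v]-\theta^*$ are negligible on $\{x\ge X+\delta\}$, uniformly in $X$.*

A direct energy estimate would lose a factor $e^{C\kappa}$. We avoid this by removing the solitons, which costs only powers of $\kappa$.

**Lemma 5.2.** *Let $Y=\ell$ or $Y=\ell+\eta$, and let $w,\bar w$ solve (2.1) in $\{Y\le x\le Y+h\}$, where $0<h\le\infty$. Assume that $\bar w$ and its $x$-derivatives are uniformly bounded and that $w-\bar w$ is negligible. Let $g,\bar g$ solve (2.2) for $w,\bar w$, with $\lambda=\kappa_j^2$ and the same initial value. If $\bar s:=\bar g_x/\bar g=\kappa_j+O(1/\kappa)$, then $g/\bar g=1+O(\tau^\infty)$ and $\partial_x(g/\bar g)$ is negligible.*

*Proof.* Set $d=g_x/g-\bar s$. Where $g\ne0$,

$$
d_x=-(2\bar s+d)d-(w-\bar w)/6 .
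$$

Along the line $x=Y(t)$, (2.2) gives

$$
\dot d=-\big[(\dot\ell-1-4\kappa_j^2-w/3)(2\bar s+d)+w_x/3\big]d+O(\tau^\infty).
$$

Since $\dot\ell-4\kappa_j^2\ge\kappa^2/10$, the bracket is positive while $|d|\le1$. As $d=0$ initially, we get $d=O(\tau^\infty)$ on the line.

The first equation is damped for increasing $x$, so $d$ is negligible in the whole region. It remains to integrate $\log(g/\bar g)$, first along the line using (2.2), and then in $x$. ∎

*Proof of Proposition 5.1.* Set $f_j=f_{\kappa_j}[v]$. Let $\tau'$ be the supremum of the times up to which both of the following hold:

(a) $f_K[v]\ne0$ on $\{X\le x\le\ell+4\eta\}$;

(b) $W(f_1,\dots,f_n)$ and $W(f_1,\dots,f_n,f_K[v])$ do not vanish on $\{x\ge\ell\}$.

The dual functions of the $\phi_j$ tend to $0$ at $+\infty$, so they are constant multiples of the $f_{\kappa_j}[v^*]$. Together with (5.4) and (5.7), this shows that (a) and (b) hold at $t=0$. They are open conditions in time, by the asymptotics of Jost solutions. We work on $[0,\tau')$.

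*Step 1: the region $x\ge\ell+\eta$.* By (b), the function

$$
v^\circ=v+12\partial_x^2\log|W(f_1,\dots,f_n)|
$$

is a decaying solution of (2.1) in $\{x\ge\ell\}$. Its initial value is $q_0$, and $f_K[v^\circ]$ does not vanish. Apply Lemma 4.1 to $\partial_x\log f_K[v^\circ]-\partial_x\log f_K[q]$. It shows that $v^\circ-q$ is negligible on $\{x\ge\ell+\eta\}$. By the Volterra equation, so is $f_\mu[v^\circ]/f_\mu[q]-1$ for $\mu=\kappa_j$, $K$ and $-i/2$.

Let $\tilde\phi_j$ be the duals of the $f_j$, normalized by $\tilde\phi_j(0,\cdot)=\phi_j(0,\cdot)$, and let $\tilde W$ be their Wronskian. Write $\tilde\phi_j=\tilde g_j^++(-1)^{j-1}\tilde g_j^-$, where $\tilde g_j^-$ is the multiple of $f_{\kappa_j}[v^\circ]$ with initial value $g_j^-(0,\cdot)$.

The ratios $\tilde g_j^\pm/g_j^\pm$ are $1+O(\tau^\infty)$ and have negligible derivative. For the sign $-$ this was just shown, and for the sign $+$ it is Lemma 5.2. The same then holds for each $\tilde W_\sigma/W_\sigma$, and for $\tilde W/W=\sum p_\sigma\tilde W_\sigma/W_\sigma$. Hence

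$$
v-v^*=v^\circ-q+12\partial_x^2\log(\tilde W/W)
$$

is negligible on $\{x\ge\ell+\eta\}$. By the expansion (5.6), so is $f_\mu[v]-f_\mu[v^*]$ for $\mu\in\{K,-i/2\}$.

*Step 2: the region behind.* Let $\zeta$ be a smooth cutoff equal to $1$ on $(-\infty,2\eta]$ and to $0$ on $[3\eta,\infty)$. By (a), we can set

$$
d=\zeta(x-\ell)\big(\partial_x\log|f_K[v]|-\partial_x\log|f_K[v^*]|\big).
$$

This function solves the equation of Lemma 4.1, with $a$ a cutoff of $\partial_x\log|f_K[v^*]|$. The coefficient $a$ is bounded with its derivatives by (5.7). The source is supported in $\{\ell+2\eta\le x\le\ell+3\eta\}$ and is negligible by Step 1.

Taking $Y=X+\delta/2$, we find that $v-v^*$ is negligible on $\{x\ge X+\delta\}$. The estimate on the Jost solutions extends to this region by the first equation of (2.2). Since $|\Psi^*|\ge1/(C\kappa)$, the estimate on the phase follows.

*Step 3: (a) and (b) hold at $\tau'$.* The estimates pass to $t=\tau'$ by continuity. They give (a) on $[X+\eta,\ell+4\eta]$. The points $(0,0)$ and $(t,X+\eta)$ are both behind, so

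$$
\theta[v](t,X+\eta)-\theta[v](0,0)=\theta_0(X+\eta)-\theta_0(0)+o(1)<\pi .
$$

By (5.4) and (5.7), Lemma 2.2 applies at $x_1=X+\eta$. This gives (a) on $[X,X+\eta]$.

On $\{x\ge\ell+\eta\}$, (b) persists because $W(f_1,\dots,f_n)$ is a constant multiple of $1/\tilde W$, while $\tilde W\le2W$ and $f_K[v^\circ]\ge f_K[q]/2$.

On $\{\ell\le x\le\ell+\eta\}$, the formula for the duals and the expansion (5.5) give $\partial_x\log|f_{\kappa_j}[v^*]|=\kappa_j+O(1/\kappa)$. By Lemma 5.2 with $\bar w=v^*$, the same holds for $f_j$. Up to nonzero factors, the two Wronskians in (b) are then asymptotic to the Vandermonde determinants of $(\kappa_1,\dots,\kappa_n)$ and $(\kappa_1,\dots,\kappa_n,0)$. So they do not vanish, and $\tau'=\tau$. ∎

### 5.3. Proof of Theorem 1.2

We take $\mathcal U=\mathcal U_1$.

*Step 1: a relaxed solution.* The derivative $\theta^*_x=1/(2|\Psi^*|^2)$ is bounded below. So Proposition 5.1 gives $\mathcal T(X)=X^*+O(\tau^\infty)$ for $X\in\mathcal K$. Since $|v_x^*|\le C\kappa^3$, the same holds for the speeds. By Lemmas 5.1 and 3.1, there is a relaxed solution on $[0,\tau]$ with $V(0)=y^{b,\kappa}$ and $X(\tau)\to D$. Set

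$$
w^\kappa=v(\tau,X(\tau)+\cdot),\qquad\Phi^\kappa=(-1)^n\Psi[v](\tau,X(\tau)+\cdot).
$$

By Proposition 5.1 and (5.7),

$$
w^\kappa\to q_0(D+\cdot),\qquad\Phi^\kappa\to\Psi_0(D+\cdot)\quad\text{in }C^\infty_{\rm loc}((0,5L/4]).\tag{5.8}
$$

Both walls are particle paths. Hence (2.4), Lemma 5.1 and (5.2) give

$$
\int_0^L|\Phi^\kappa|^{-2}=2\big(\theta^*(0,L)-\theta^*(0,0)\big)\to\int_D^{D+L}|\Psi_0|^{-2}+2\gamma_b .\tag{5.9}
$$

*Step 2: $|\Phi^\kappa|^2$ does not concentrate at the wall.* Fix $m\ge1$ and a smooth $\chi\ge0$, equal to $e^{m(x-D)}$ for $x\le3L/2$ and to $0$ for $x\ge2L$. For $\Psi=\Psi[v]$, (2.5) gives

$$
\frac d{dt}\int_X^\infty\chi N=\Big(\chi''N-\chi'N_x-\chi\big(4P+(1+2\dot X)N\big)\Big)\Big|_{x=X}-\int_X^\infty\chi'\Big(6P+\frac N2\Big)+\int_X^\infty\chi'''N .
$$

Since $|N_x|\le2\sqrt{NP}$, the boundary term is at most $2m^2\chi N$. By the trace inequality, this is at most $\int_X^{X+\eta}\chi'P+C_m\int\chi N$. Therefore

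$$
\frac d{dt}\int_X^\infty\chi N\le C_m\int_X^\infty\chi N+C_m\int_{3L/2}^{2L}(P+N).
$$

On $[3L/2,2L]$, we have $P+N\le C\kappa^2$, and $P+N\le C$ outside a set of length $O(\kappa^{-1/2})$. So the time integral of the last term is $O(\kappa^{-1/2})$. Initially, $N\le|\Psi_0|^2+o(1)$ by (5.6). It follows that

$$
\limsup_{\kappa\to\infty}\int_{X(\tau)}^\infty\chi N(\tau,\cdot)\le\int_0^\infty\chi|\Psi_0|^2 .
$$

On $[D+\delta,2L]$, $N(\tau,\cdot)$ converges uniformly to $|\Psi_0|^2$. Subtracting, we obtain

$$
\lim_{\delta\to0}\limsup_{\kappa\to\infty}\int_{X(\tau)}^{D+\delta}N(\tau,\cdot)\le\int_0^D\chi|\Psi_0|^2\le\frac Cm .
$$

Since $m$ is arbitrary,

$$
\Phi^\kappa\to\Psi_0(D+\cdot)\quad\text{in }L^2(0,L).\tag{5.10}
$$

*Step 3: conclusion.* We claim that, for every sufficiently large $b$, we have $y^{b,\kappa}\in\mathcal Z(T/2)$ for all large $\kappa$.

Otherwise, there are $b_k\to\infty$ for each of which this fails for arbitrarily large $\kappa$. By (5.3) and (5.8)–(5.10), we can choose such values of $\kappa$ so large that $\tau<T/4$ and the functions $w^\kappa$ converge to $z_1$ up to a layer. Here we use that pointwise convergence and convergence of the norms imply convergence in $L^2$. By Proposition 4.1, $V(\tau)\in\mathcal Z(T/4)$ for large $k$. Proposition 3.1 then gives $y^{b_k,\kappa}\in\mathcal Z(T/2)$, a contradiction.

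The claim applies equally to the reflected state and to $\mathcal U_0$. So, for suitable $b$ and $\kappa$, one trajectory leads from $y^{b,\kappa}$ into $\mathcal U_1$, and another leads from $y^{b,\kappa}(L-\cdot)$ into $\mathcal U_0$. Each lasts less than $T/2$. Reverse the second one and follow it by the first. ∎

## 6. The controllable time of the KdV system – Proof of Theorem 1.1

Let $L\in\mathcal N\setminus2\pi\mathbb N_*$. For $y_0=0$ and the control $\varepsilon u$, write the solution as $\varepsilon y_1+\varepsilon^2y_2+O(\varepsilon^3)$. We use the following known facts.

- For every $T>0$, the map $u\mapsto y_1(T)$ has range $\mathcal M^\perp$. The space $\mathcal M$ is an orthogonal sum of planes $M_m$, which the free linear flow rotates at distinct positive speeds [Ro; CeCr, Section 1].
- For every $m$ and every $T>0$, there is a control such that $y_1(T)=0$ and $y_2(T)$ has a nonzero projection on $M_m$ [Ce; CeCr, Section 3]. A quantitative form is [Ng, Proposition 3.1].

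**Lemma 6.1.** *For every $T>0$, every neighbourhood of $0$ contains a nonempty open set of states reachable from $0$ in time $T$.*

*Proof.* Fix a subinterval of $(0,T)$, and consider the controls for which $y_1$ is supported in it. The projections on $\mathcal M$ of the corresponding states $y_2(T)$ span $\mathcal M$. Indeed, suppose that $f\in\mathcal M$ is orthogonal to all of them. Translate in time a short control acting on $M_m$. Since the speeds are distinct and positive, the component of $f$ in $M_m$ must vanish.

We can therefore choose controls $u_i$, $1\le i\le\dim\mathcal M$, whose first-order trajectories have disjoint time supports in $(0,T)$, and whose second-order final states $e_i$ project to a basis of $\mathcal M$.

Let $\mathcal F$ be the nonlinear end-point map from $0$. Let $\mathcal S$ be a bounded right inverse of $u\mapsto y_1(T)$ on $\mathcal M^\perp$. As $\varepsilon\to0$,

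$$
\varepsilon^{-2}\mathcal F\Big(\varepsilon\sum_ic_iu_i+\varepsilon^2\mathcal Sz\Big)\to z+\sum_ic_i^2e_i
$$

in $C^1$ on bounded subsets of $\mathcal M^\perp\times\mathbb R^{\dim\mathcal M}$. The limit has invertible differential at $z=0$, $c=(1,\dots,1)$. The inverse function theorem applies for all small $\varepsilon$. ∎

*Proof of Theorem 1.1.* Every critical length is at least $2\pi$, so $0\in\mathcal O_n$ for $n=\lfloor L/2\pi\rfloor\ge1$. By Lemma 6.1, there is a nonempty open set $\mathcal U\subset\mathcal O_n$ such that the reflection of each of its elements is reachable from $0$ in time $T/6$. By reversal, each element of $\mathcal U$ can be steered to $0$ in time $T/6$.

Apply Theorem 1.2 with $\mathcal U_0=\mathcal U_1=\mathcal U$ and time $T/6$. The initial state of the resulting trajectory is reachable from $0$. We thus obtain a control that steers $0$ into $\mathcal U$ in a time less than $T/3$.

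By continuous dependence, the same control steers a ball around $0$ into $\mathcal U$. Every state of this ball can then be brought to $0$ before time $T/2$, and kept there with the zero control. The ball is invariant under reflection, so by reversal each of its states is also reachable from $0$ in time $T/2$. ∎

## Appendix A. A lemma on the half-line problem

The following lemma adapts the standard weighted theory [Ka, PR] to a moving wall.

**Lemma A.1.** *Let $X$ be a wall and let $v_0$ be smooth and decaying. Problem (2.6) has a unique solution such that*

$$
e^xv(t,X(t)+x)\in C([0,\tau];L^2(\mathbb R_+))\cap L^2(0,\tau;H^1(\mathbb R_+)).
$$

*In this space, it depends continuously on $X\in C^2$. Outside every neighbourhood of the corner $(0,0)$, it is smooth and decays.*

*Proof.* Fix $\zeta\in C_c^\infty[0,\infty)$ with $\zeta(0)=1$. The function $w=v(t,X+x)-3\dot X\zeta$ has to solve

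$$
w_t+w_x+w_{xxx}=-ww_x-(aw)_x+f,\qquad w(t,0)=0,
$$

where $a=\dot X(3\zeta-1)$ and $f$ is smooth with compact support. Set $\|w\|_j=\|e^xw\|_{H^j}$.

The linear equation with right side $g$ is well posed in the norm $\|\cdot\|_0$ [PR]. The multiplier $e^{2x}w$ gives

$$
\sup_t\|w\|_0+\Big(\int\|w\|_1^2\,dt\Big)^{1/2}\le C\Big(\|w(0)\|_0+\int\|g\|_0\,dt\Big).
$$

Since $\|ww_x\|_0\le C\|w\|_0^{1/2}\|w\|_1^{3/2}$, the contraction principle gives local existence, uniqueness and continuous dependence.

The multiplier $w$ bounds $\|w\|_{L^2}$. The multiplier $e^{2x}w$, with

$$
\int e^{2x}|w|^3\le C\|w\|_{L^2}\|w\|_0^{3/2}\|w\|_1^{1/2},
$$

then shows that the solution is global.

Suppose that the data are compatible to all orders at the corner. Each $w_j=\partial_t^jw$ solves the linearized equation, with zero boundary value and a source made of the $w_i$, $i<j$. By induction it lies in the same space, and the equation gives the regularity in $x$.

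In general, approximate $v_0$ in $L^2$ by compatible data that differ from it only on $[0,1/k]$. Two families of estimates are uniform in $k$.

- For $t>0$, use the multiplier $t^{m}e^{2x}w_j$ with $m=m(j)$ large. The derivative of the time weight is absorbed by $\|w_j\|_0^2\le C\|w_j\|_1^{4/3}\|w_j\|_{-2}^{2/3}$, where the equation bounds $\|w_j\|_{-2}$ in terms of the $w_i$, $i<j$.
- For $x\ge\delta>0$, use the multipliers $\chi\partial_x^jw$ exactly as in the induction in Lemma 4.1. That induction needs bounds only, and no smallness.

Passing to the limit proves the last assertion. ∎
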